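# Bartlett Correction and Higher Order Bootstrap Accuracy for Nonparametric Likelihood Based on Partly Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonparametric likelihood ratio interval for the value $F_0(t_0)$ of a continuous distribution function when exact and interval-censored observations each form a positive fraction of the sample. We assume that the censoring intervals have probabilities bounded away from zero and that the examination times satisfy a density condition just before $t_0$. We prove Edgeworth expansions with remainder $O(n^{-2})$ and show that the likelihood ratio is Bartlett correctable, although the nuisance parameter is infinite-dimensional. The Bartlett factor is given explicitly, and its estimate reduces the coverage error from exact order $n^{-1}$ to $O(n^{-2})$. Resampling all subjects together gives the same accuracy, whereas resampling exact and censored subjects separately undercovers by exact order $n^{-1}$. Under the same density condition, all but the last result also hold for right-censored data, where they give a closed form correction of the Thomas–Grunkemeier interval.

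**Keywords and phrases:** Bartlett correction, bootstrap, Edgeworth expansion, empirical likelihood, interval censoring, Kaplan–Meier estimator, self-consistency.

## 1. Introduction and description of the data

Let $T_1,\ldots,T_n$ be independent failure times with distribution function $F_0$, and let $\theta_0=F_0(t_0)$ for a fixed $t_0$. With complete data, inference on $\theta_0$ is a binomial problem. The chi-square approximation to the likelihood ratio then has an error of order $n^{-1/2}$ that no rescaling can remove. The purpose of this paper is to show that much greater accuracy is possible when part of the sample is censored. We treat two models.

(i) *Partly interval-censored data.* The first $n_1$ failure times are observed. Each of the other $n_2=n-n_1$ subjects has finitely many examination times $U_1<U_2<\cdots$, whose number may be random. The schedules are identically distributed and independent of each other and of the failure times. Put $U_0=0$, and put $U_{k+1}=\infty$ if $U_k$ is the last examination. We observe the *cell* $(U_k,U_{k+1}]$ that contains the failure time. Write $\alpha_j=n_j/n$.

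(ii) *Right-censored data.* The subjects have i.i.d. censoring times $U$, independent of the failure times. We observe $T$ if $T\le U$, and the cell $(U,\infty)$ otherwise.

Turnbull (1976) described the nonparametric maximum likelihood estimator (NPMLE) for such data. For model (i), Huang (1999) proved that it is asymptotically normal and efficient, and that a two-sample bootstrap is consistent to first order. For model (ii), Thomas and Grunkemeier (1975) proposed the likelihood ratio interval, which Li (1995) and Murphy (1995) justified to first order. Murphy and Van der Vaart (1997) gave a general first order theory of semiparametric likelihood ratios.

In parametric models, dividing the likelihood ratio by its approximate mean reduces the error to $O(n^{-2})$ (Lawley (1956), Barndorff-Nielsen and Hall (1988)). DiCiccio, Hall and Romano (1991) proved this property for empirical likelihood, and Chen and Cui (2006) allowed finitely many nuisance parameters. For quantiles, Chen and Hall (1993) obtained it by smoothing. Mykland (1995) studied related properties of dual likelihoods for martingale estimating equations. We know of no proof of Bartlett correctability in either of our models.

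There are two obstacles. First, the statistics are not functions of finitely many means. The general expansions of Bickel, Götze and Van Zwet (1986), Lai and Wang (1993) and Bloznelis and Götze (2022) have remainder $o(n^{-1})$; see Chen and Lo (1996) for the bootstrap of the Kaplan–Meier estimator. Second, the statistics depend only on ranks. Exchanging a failure time with an adjacent examination time changes the standardized NPMLE by a step of order $n^{-3/2}$, so an error of order $n^{-2}$ requires a proof that these steps do not form a lattice.

We overcome both obstacles under Assumptions (A1)–(A3) below. These require cells of probability bounded away from zero and examination times that are continuously distributed just before $t_0$. The results concern intervals at a fixed time, not bands.

## 2. Definition of the likelihood ratio and the Bartlett factor

Each observation is a point $x$ or a cell $A$. Let $P_n$ be the empirical measure of all $n$ observations and let $P=EP_n$. The likelihood $L_n(F)$ is the product of $F\{x\}$ over the observed points and $F(A)$ over the observed cells. Let $\widehat F_n$ maximize it, put $\widehat\theta_n=\widehat F_n(t_0)$, and define

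$$W_n(\theta)=2\log\frac{L_n(\widehat F_n)}{\sup\{L_n(F):F(t_0)=\theta\}},\qquad W_n=W_n(\theta_0),\qquad R_n=\operatorname{sign}(\widehat\theta_n-\theta_0)W_n^{1/2}.$$

In model (ii) the likelihood factorizes over the hazards, so these statistics depend only on the failures and risk sets in $[0,t_0]$. In that model we therefore replace $U$ by $\infty$ whenever $U\ge t_0$.

Let $(Q,F)$ be $(P,F_0)$ or $(P_n,\widehat F_n)$, and let $\chi=1_{(0,t_0]}$. The score operator $\mathsf A:L_2(F)\to L_2(Q)$ is

$$\mathsf Af(x)=f(x),\qquad \mathsf Af(A)=\bar f(A)=\frac1{F(A)}\int_Af\,dF.$$

Let $\mathcal T$ be its range and let $\mathcal I=\mathsf A^*\mathsf A$. Define

$$a=\mathcal I^{-1}\{\chi-F(t_0)\},\qquad \sigma^2=Q(\mathsf Aa)^2,\qquad \psi=\mathsf Aa/\sigma.$$

Thus $\psi$ is the standardized efficient influence function. Let $s_1,s_2,\ldots$ be an orthonormal basis of the nuisance scores $\{\mathsf Af:\int f\,dF=\int\chi f\,dF=0\}$. The Bartlett factor is

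$$b(Q)=\tfrac12Q\psi^4-\tfrac13(Q\psi^3)^2+\Gamma,\qquad \Gamma=\sum_j\operatorname{dist}^2(\psi s_j,\mathcal T),\tag{2.1}$$

with distances in $L_2(Q)$. The first two terms are the factor for the empirical likelihood of a mean. The term $\Gamma$ is due to censoring, and Section 6.4 shows that it is finite. Since $Q\psi^4\ge1+(Q\psi^3)^2$, we have $b(Q)\ge1/2$.

From now on $a,\sigma,\psi,b$ refer to $P$, and $\widehat\sigma_n,\widehat b_n$ refer to $P_n$. The latter are finite matrix computations, and $\widehat\sigma_n^2/n$ is the variance estimate from the observed information. In model (ii) we take for $\widehat b_n$ the simpler estimator in Section 5. On events where a statistic is undefined, it may be given any value.

## 3. Higher order properties of the likelihood ratio and the bootstrap

**Assumption (A1):** $F_0$ is continuous, it is strictly increasing where $0<F_0<1$, and $0<\theta_0<1$. In model (i), $n_1/n$ converges to a limit in $(0,1)$. In model (ii), $\Pr(U\ge t_0)>0$.

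**Assumption (A2):** In model (i), there is an $\eta>0$ such that almost surely every cell $(U_k,U_{k+1}]$, including the first and the last, has $F_0$-probability at least $\eta$.

**Assumption (A3):** There are an interval $J=(t_1,t_0)$ with $t_1<t_0$, constants $c,C>0$, and a probability measure $\nu$ on $(t_0,\infty]$ such that, for Borel sets $B\subset J$ and $B'$,

$$E\sum_k1\{U_k\in B\}\le CF_0(B),\qquad E\sum_k1\{U_k\in B,\ U_{k+1}\in B'\}\ge cF_0(B)\nu(B').$$

In model (ii), read $U_1=U$ and $U_2=\infty$.

With one examination or with right censoring, (A3) holds if $T$ and $U_1$ have positive continuous densities near $t_0$. Assumption (A2) is a separation condition like that of Huang (1999), imposed also on the two outer cells.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Let $G$ be the $\chi_1^2$ distribution function, and put $x_p=G^{-1}(p)$ for a fixed $p\in(0,1)$.

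**Theorem 3.1.** *In either model, suppose that (A1)–(A3) hold. Let $Y_n$ be $n^{1/2}(\widehat\theta_n-\theta_0)/\sigma$, $n^{1/2}(\widehat\theta_n-\theta_0)/\widehat\sigma_n$ or $R_n$. Then, uniformly in $x$,*

$$\Pr(Y_n\le x)=\Phi(x)+\sum_{j=1}^3n^{-j/2}p_j(x)\phi(x)+O(n^{-2}),$$

*where the polynomials $p_j$ have bounded coefficients that depend on $n$ at most through $\alpha_1$.*

**Theorem 3.2.** *In either model, suppose that (A1)–(A3) hold. Then, uniformly in $x\ge0$,*

*(i) $\Pr\{W_n\le x(1+b/n)\}=G(x)+O(n^{-2})$;*

*(ii) $\Pr\{W_n\le x(1+\widehat b_n/n)\}=G(x)+O(n^{-2})$.*

By (i), the usual interval $\{\theta:W_n(\theta)\le x_p\}$ has coverage $p-b\,x_pG'(x_p)/n+O(n^{-2})$. It therefore undercovers for all large $n$.

We consider two bootstraps. The *pooled* bootstrap draws $n$ observations from $P_n$. The *two-sample* bootstrap of Huang (1999), for model (i), draws $n_1$ observations from the points and $n_2$ from the cells. Starred statistics are computed from the resample, with $\widehat\theta_n$ in place of $\theta_0$. Let $x_p^*$ be the conditional $p$-quantile of $W_n^*$.

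**Theorem 3.3.** *Suppose that (A1)–(A3) hold.*

*(i) If $Y_n$ is $n^{1/2}(\widehat\theta_n-\theta_0)/\widehat\sigma_n$ or $R_n$, then for either bootstrap*

$$\sup_x|{\Pr}^*(Y_n^*\le x)-\Pr(Y_n\le x)|=O_p(n^{-1}).$$

*(ii) For the pooled bootstrap in either model, $\Pr(W_n\le x_p^*)=p+O(n^{-2})$.*

*(iii) For the two-sample bootstrap in model (i),*

$$\Pr(W_n\le x_p^*)=p-\frac{\omega^2x_pG'(x_p)}n+o(n^{-1}),\qquad \omega^2=\frac{\operatorname{dist}^2(\psi1_{\rm exact},\mathcal T)}{\alpha_1\alpha_2},$$

*and $\omega^2$ is bounded away from zero.*

Thus it is better not to hold $n_1$ and $n_2$ fixed in the resampling, even though the design fixes them. The reason is that $P_n$ is exactly the law of a censored observation from $\widehat F_n$, while the empirical law of the exact observations is not $\widehat F_n$.

## 4. Self-consistency equations

Apply $F_0$ to all times. Then $F_0(x)=x$ on $[0,1]$, and $t_0=\theta_0$; call this number $\tau$. A measure $Q$ on the sample space has a part $Q_1$ on points and a part $Q_2$ on cells $A=(l,r]$. After reducing $\eta$, both models satisfy

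$$P_1(dx)=\pi(x)dx,\quad P_2(dA)=|A|\mu(dA),\quad \pi(x)=1-\mu\{A\ni x\}\ge\eta,\quad |A|\ge\eta.\tag{4.1}$$

In model (i), $\pi\equiv\alpha_1$ and $\mu$ is $\alpha_2$ times the mean counting measure of the cells of a schedule. In model (ii), $\pi(x)=\Pr(U\ge x\wedge\tau)$ and $\mu$ is the law of $(U,1]$ restricted to $U<\tau$. In both, $\pi$ is nonincreasing and $\mu$ has mass at most $1/\eta$. We restrict the sample space to cells with $|A|\ge\eta$.

The self-consistency equation with a Lagrange multiplier $\beta$ is

$$\lambda\,dF=dQ_1,\qquad \lambda(x)=1+\beta\{\chi(x)-\theta\}-\int\frac{1_A(x)}{F(A)}\,dQ_2(A).\tag{4.2}$$

For $Q\ge0$ and real $\theta,\beta$, call a solution *positive* if $\lambda(x)$ and $F(A)$ are bounded below by a positive constant. There is at most one. Indeed, for two such solutions,

$$-\int\frac{(\lambda-\lambda')^2}{\lambda\lambda'}dQ_1=\int(\lambda-\lambda')\,d(F-F')=\int\frac{\{F(A)-F'(A)\}^2}{F(A)F'(A)}dQ_2.$$

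Put $m(\beta)=F(\tau)-\theta F(1)$, and let $Q=P_n$. Integrating (4.2) gives $F(1)+\beta m(\beta)=1$. By the inequality $\log u\le u-1$, a positive solution is the unique maximizer of

$$n^{-1}\log L_n(H)-H(1)-\beta\{H(\tau)-\theta H(1)\}$$

over finite measures $H$. Hence $\beta=0$ gives the NPMLE, and a root $\tilde\beta$ of $m$ gives the constrained NPMLE. The maximum has derivative $-m(\beta)$ in $\beta$. Therefore, when positive solutions exist between $0$ and $\tilde\beta$,

$$W_n(\theta)=2n\int_0^{\tilde\beta}m(\beta)\,d\beta.\tag{4.3}$$

For $Q\ge0$, let $F_Q,\lambda_Q$ be the positive solution at $\beta=0$. The information operator is

$$\mathcal I_Qf(x)=\lambda_Q(x)f(x)+\int\frac{1_A(x)\bar f(A)}{F_Q(A)}dQ_2(A),$$

and $\inf\lambda_Q\le\mathcal I_Q\le1$ on $L_2(F_Q)$. The equation $\mathcal I_Qa_Q=\chi-\theta$ defines $a_Q(x)$ for every $x$.

Differentiate (4.2) with respect to $Q$ in a direction $D$, and integrate against a bounded $f$. This gives

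$$\int\mathcal I_Qf\,d\dot F=\int\mathsf Af\,dD.\tag{4.4}$$

Thus $m(0)$ has derivative $\mathsf Aa_Q$. In the same way, $\partial_\beta F=-\int_0^\cdot a_Q\,dF_Q$ at $\beta=0$.

Finally, let $x<x'<\tau$, $I=[x,x')$ and $e_I(A)=1\{l\in I\}-1\{r\in I\}$. Subtracting the equations at $x$ and $x'$ gives

$$\begin{aligned}\lambda_Q(x)-\lambda_Q(x')&=\int\frac{e_I(A)}{F_Q(A)}dQ_2,\\ \lambda_Q(x')\{a_Q(x')-a_Q(x)\}&=\int e_I(A)\frac{a_Q(x)-\bar a_Q(A)}{F_Q(A)}dQ_2.\end{aligned}\tag{4.5}$$

## 5. Accuracy gain by using censored observations

Huang (1999) examined by simulation how much the censored observations reduce the mean square error. Theorem 3.2 shows a further gain, which is in the order of the error. The likelihood ratio from the exact observations alone is a function of a binomial count. Every such function has an atom of size at least $cn^{-1/2}$, so its distribution function is at distance at least $cn^{-1/2}/2$ from $G$. With the censored observations the distance is of order $n^{-1}$, and after correction it is $O(n^{-2})$.

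Inverting the corrected test in $t_0$ gives a confidence set for a quantile. Its error is $O(n^{-2})$ whenever (A1)–(A3) hold at that quantile, and no smoothing is needed.

For right-censored data the factor has a closed form. Let $\Lambda$ be the cumulative hazard of $T$, let $y(t)=\Pr(T\wedge U\ge t)$, and put $\gamma_k=\int_0^{t_0}y^{-k}d\Lambda$. Then

$$b=\frac{\gamma_3}{2\gamma_1^2}-\frac{\gamma_2^2}{3\gamma_1^3}+\frac{\gamma_1}{12}.\tag{5.1}$$

We define $\widehat b_n$ by substituting $\widehat\gamma_k=n^k\sum N_i^{-k-1}$, where the sum is over the observed failures up to $t_0$ and $N_i$ is the number at risk.

To derive (5.1) from (2.1), let $Z(t)$ be one subject's at-risk indicator and $M$ its failure martingale. The space $\mathcal T$ is spanned by the constants and the integrals $\int k\,dM$, which have squared norm $\int k^2y\,d\Lambda$. Put $\gamma=\gamma_1^{1/2}$, $q=\chi/(\gamma y)$ and $v(t)=\int_0^tq^2y\,d\Lambda$. Then $\psi=\int q\,dM$, and $\int_0^{t-}q\,dM=-\gamma v(t)$ when $Z(t)=1$. Compensating the third and fourth powers of this martingale gives

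$$P\psi^3=\int(q-3\gamma v)\,dv,\qquad P\psi^4=\int(q^2-4\gamma qv+6\gamma^2v^2)\,dv.$$

By the product formula, $\psi\int k\,dM$ equals $\int qkZ\,d\Lambda$ modulo $\mathcal T$. For $t\le t_0$, the projection of $Z(t)/y(t)$ on $\mathcal T$ is $1-\int_0^ty^{-1}dM$. The residuals at $t$ and $t'$ therefore have inner product $B(t\wedge t')$, where $B=\gamma q-1-\gamma^2v$. Summing over an orthonormal basis of functions $k$ orthogonal to $q$, we obtain

$$\Gamma=\int B\,dv-\iint B(t\wedge t')\,dv(t)\,dv(t')=\gamma\int q(2v-1)\,dv-\gamma^2/6.$$

Hence $b=\frac12\int q^2dv-\frac13(\int q\,dv)^2+\gamma^2/12$, which is (5.1). Without censoring, (5.1) reduces to the binomial factor $\{1-\theta_0(1-\theta_0)\}/\{6\theta_0(1-\theta_0)\}$.

## 6. Proofs

We first show that the statistics are analytic functions of the empirical measure. We then prove one Edgeworth expansion that covers them all, and identify its coefficients by applying parametric theory at $P_n$.

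The letters $c,C$ denote positive constants that may change from line to line. A quantity is $O(n^{-\infty})$ if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$.

### 6.1. Analytic dependence on the data

For a complex measure $D$, let $|D|$ be its total variation. Let $|D|_*$ be the supremum of $|\int g\,dD|$ over the functions

$$g=1\{x\in I\}\quad\text{and}\quad g=1\{l\in I,\ r\in I'\}|A|^{-j},\qquad j=0,1,2,$$

where $I,I'$ are intervals. The exponential inequality for bounded VC classes (Van der Vaart and Wellner (1996), Theorem 2.14.9) shows that $|P_n-P|_*$ and $|P_n^*-P_n|_*$ are at most $n^{-1/3}$ w.o.p.

Call $\Psi(Q,\theta)$ *smooth* if, for some $C$ and every $L\ge4$, it has the following properties on the complex domain

$$\mathcal D_L=\{|Q-P|<L,\ |Q-P|_*<L^{-C},\ |\theta-\tau|<L^{-C}\}.$$

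It is bounded by $L^C$, analytic on finite-dimensional affine sections, and real at real arguments. Its $k$th derivative in $Q$ is integration against a measurable kernel $\Psi_k(Q;X_1,\ldots,X_k)$.

By Cauchy's inequalities with $L=4$, these kernels are bounded by constants $C_k$ when $|Q-P|\le3$ and $|Q-P|_*$, $|\theta-\tau|$ are small. Call $\Psi$ a *rank functional* if, on positive measures in its domain, it is invariant under increasing homeomorphisms of $[0,1]$ that fix $\tau$.

**Lemma 6.1.** *(a) The functional $m_0(Q,\theta)=m(0)$ is a smooth rank functional. There is another, $S_0$, such that $W_n(\theta)=n(m_0S_0)^2(P_n,\theta)$ on $\mathcal D_4$. For probability measures $Q$ we have $S_0>0$ and $S_0(Q,F_Q(\tau))=1/\sigma(Q)$. Substituting $\theta=F_Q(\tau)$ in a smooth rank functional gives a smooth rank functional.*

*(b) If $Q$ is a probability measure, $|Q-P|_*\to0$ and $\theta\to\tau$, then $F_Q-F_0$, $\lambda_Q-\pi$, $a_Q-a$ and $\bar a_Q-\bar a$ tend to zero uniformly.*

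*Proof.* Write (4.2) as $F=\Theta(F)$, where $\Theta(F)(y)=\int_0^y\lambda^{-1}dQ_1$. With $f(A)=f(r)-f(l)$,

$$\Theta'(F)f(y)=-\int_0^y\lambda(x)^{-2}\int\frac{1_A(x)f(A)}{F(A)^2}\,dQ_2(A)\,dQ_1(x).$$

Let $\mathsf K$ be this operator at $Q=P$, $F=F_0$, $\beta=0$. The equation $f-\mathsf Kf=g$ is equivalent to

$$f=g+\int_0^\cdot k\,dx,\qquad \mathcal I_Pk=-\int1_A(\cdot)\,g(A)|A|^{-1}d\mu.$$

Since $\mathcal I_P\ge\eta$, there is a unique solution, and the variation of $f-g$ is at most $C\|g\|_\infty$.

Suppose that $|Q-P|<L$ and that $|Q-P|_*$, $|\theta-\tau|$, $|\beta|$ are less than $\rho^2$, where $\rho\le\rho_0=cL^{-4}$. On functions of bounded variation use the norm $\|f\|=\|f\|_\infty+\rho V(f)$, where $V$ is the variation. The preceding paragraph gives $\|(1-\mathsf K)^{-1}\|\le C$. Also $\|\Theta(F_0)-F_0\|\le CL\rho$.

On a ball $\|F-F_0\|\le C_0L\rho$ we have

$$\|\lambda-\pi\|_\infty\le CL^2\rho,\qquad \|\Theta'(F)-\mathsf K\|\le CL^4\rho.\tag{6.1}$$

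For the second bound, first replace $\lambda$ and $F(A)$ by $\pi$ and $|A|$, then $Q_2$ by $P_2$, and then $Q_1$ by $P_1$. A function of bounded variation is a mixture of indicators of intervals. So the three errors in supremum norm are at most

$$CL^4\rho\|f\|_\infty,\qquad CL\rho^2\{\|f\|_\infty+V(f)\},\qquad C\rho^2\|f\|_\infty.$$

In addition, $V(\Theta'(F)f)+V(\mathsf Kf)\le CL^2\|f\|_\infty$. This proves (6.1).

Take $C_0$ large and then $c$ small. The map $F\mapsto F-(1-\mathsf K)^{-1}\{F-\Theta(F)\}$ is then a contraction of the ball. Its fixed point is a uniform limit of analytic iterates, so it is analytic. It is a positive solution when $Q\ge0$ and $\theta,\beta$ are real. It does not depend on $(L,\rho)$, because the ball for the componentwise minimum of two choices lies in both balls.

Implicit differentiation expresses each derivative of $F$ by products, integrals and $(1-\Theta'(F))^{-1}$. Since $\Theta'(F)$ is an integral operator, induction and Fubini's theorem give the kernels.

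Put $h=\int_0^\cdot a\,dx$. From $\partial_\beta F=(1-\Theta'(F))^{-1}\partial_\beta\Theta$ and (6.1),

$$\|\partial_\beta F+h\|\le CL^4\rho.\tag{6.2}$$

Here $h(1)=0$ and $h(\tau)=\sigma^2\ge\tau(1-\tau)$. For small $c$ it follows that $|m'(\beta)+\sigma^2|\le\sigma^2/4$ on $|\beta|<\rho_0^2$.

Now restrict $(Q,\theta)$ to the domain with $\rho=\rho_0^3$, so that $|m(0)|\le CL\rho_0^3$. The contraction $\beta\mapsto\beta+m(\beta)/\sigma^2$ gives an analytic root $\tilde\beta$. Write $m(\beta)=(\tilde\beta-\beta)q(\beta)$, so that $|q-\sigma^2|\le\sigma^2/4$. By (4.3), we may take

$$S_0=q(0)^{-1}\Big\{2\int_0^1(1-s)q(s\tilde\beta)\,ds\Big\}^{1/2}.$$

Rank invariance follows from the uniqueness of positive solutions. The assertion about substitution follows from $|F_Q(\tau)-\tau|\le C_0L\rho$ after enlarging the exponent $C$ in $\mathcal D_L$.

For (b), take $L=4$ and let $\rho\to0$. This gives the convergence of $F_Q$ and $\lambda_Q$, and (6.2) gives that of $\bar a_Q$. The equation $\mathcal I_Qa_Q=\chi-\theta$ then gives that of $a_Q$. □

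Say that an observation *touches* a set if it is a point in that set or a cell with an endpoint in it.

**Lemma 6.2.** *Let $\Psi$ be a smooth rank functional, and let $Q$ be a probability measure, with $|Q-P|_*$ and $|\theta-\tau|$ small. Let $\varphi$ be an increasing homeomorphism that is the identity outside an open set $O\not\ni\tau$. If the observations touching $O$ have small $Q$-mass $w$, then*

$$|\Psi_k(Q;X_1,\ldots,X_k)-\Psi_k(Q;\varphi X_1,\ldots,\varphi X_k)|\le C_kw.$$

*Proof.* Remove this mass from $Q$. Both kernels change by at most $Cw$, because $\Psi_{k+1}$ is bounded. The remaining measure is fixed by $\varphi$, so at that measure the two kernels are equal. □

### 6.2. The influence function near $\tau$

**Lemma 6.3.** *After shortening $J$, we have $a(x')-a(x)\ge c(x'-x)$ for $x<x'$ in $J$. Moreover, $\bar a(A)\le-c$ and $a(x)-\bar a(A)\ge c$ for all $x\in J$ and all cells with $l\in J$.*

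*Proof.* The function $h$ uniquely minimizes

$$\frac12\int\pi g'^2dx+\frac12\int\frac{\{g(r)-g(l)\}^2}{|A|}d\mu-g(\tau)$$

subject to $g(0)=g(1)=0$. Truncating $h$ to $[0,h(\tau)]$ cannot increase this expression. Hence $w=h(\tau)-h\ge0$. The function $a=-w'$ has bounded variation, and so $a(\tau-)\ge0$.

We claim that $w>0$ on $(\tau,1]$. For $\tau<x<x'$ and $I=[x,x')$, the equation for $a$ gives

$$(\pi w')(x')-(\pi w')(x)=\int e_I(A)\frac{w(l)-w(r)}{|A|}d\mu\le C\sup_Iw.$$

Suppose that $w(r_0)=0$ for some $r_0\in(\tau,1)$. Then $w'(r_0-)\le0$, and letting $x\uparrow r_0$ gives $w'(x')\le C\sup_{[r_0,x']}w$. Gronwall's inequality yields $w(1)=0$, which contradicts $w(1)=\sigma^2$.

Now let $|J|\to0$. Cells with $l\in J$ have $r\ge\tau+\eta/2$, so $\bar a(A)\le-c$ by the claim. Cells with $r\in J$ have $\bar a(A)\ge-o(1)$, and $a\ge-o(1)$ on $J$. By (4.5),

$$\pi(x')\{a(x')-a(x)\}=a(x)\{\pi(x)-\pi(x')\}-\int_{l\in I}\bar a\,d\mu+\int_{r\in I}\bar a\,d\mu.$$

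By (A3) and the monotonicity of $\pi$, the right side is at least $\{c-o(1)\}|I|$. These bounds persist for $\alpha_1$ near its limit, by Lemma 6.1(b). □

We also take $|J|<\eta$, so that no cell has both endpoints in $J$.

### 6.3. A general Edgeworth expansion

The original sample may come from model (i), from model (ii), or be i.i.d. from the law $P$ of model (i). Let $(\widetilde P_n,P^0,\theta)$ be either $(P_n,P,\tau)$ or, for either bootstrap, $(P_n^*,P_n,\widehat\theta_n)$. In the bootstrap case, distributions and cumulants are conditional on the data and the conclusions hold w.o.p.

**Proposition 6.4.** *Let $S_n$ be smooth rank functionals with a common constant $C$, and suppose that $S_n(P,\tau)\ge c$. Put $\Psi=m_0S_n$ and $Y=n^{1/2}\Psi(\widetilde P_n,\theta)$. Let $V_n$ be the Taylor polynomial of $Y$ at $P^0$, of sufficiently large fixed degree. Its cumulants are finite sums*

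$$\kappa_j=n^{1-j/2}\sum_{i\ge0}c_{ji}n^{-i},\qquad c_{10}=0,\tag{6.3}$$

*where the $c_{ji}$ are values at $P^0$ of smooth rank functionals. The distribution function of $Y$ is uniformly within $Cn^{-2}$ of the function with Fourier–Stieltjes transform*

$$e^{-\kappa_2t^2/2}(1+u+u^2/2+u^3/6),\qquad u=\kappa_1it+\sum_{j=3}^5\kappa_j(it)^j/j!.\tag{6.4}$$

*Proof.* **Step 1: polynomial approximation and cumulants.** Take $L$ to be a sufficiently small positive power of $n$. W.o.p., the function $z\mapsto\Psi(P^0+z(\widetilde P_n-P^0),\theta)$ is analytic and bounded by $L^C$ for $|z|\le L/4$. It vanishes at $0$. By Cauchy's inequalities there is a fixed $M$ such that $|Y-V_n|\le n^{-5}$ w.o.p., where

$$V_n=n^{1/2}\sum_{k=1}^M\frac1{k!}\int\Psi_k(P^0;\cdot)\,d(\widetilde P_n-P^0)^{\otimes k}.$$

The measure $\widetilde P_n-P^0$ is an average of $n$ independent centered measures. We apply the formula of Leonov and Shiryaev (1959) for cumulants of products. It extends from product kernels to bounded kernels because it is an identity between signed measures.

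Consider the joint cumulant of $j$ terms of $V_n$ with $K$ arguments in all. It is a sum over those partitions of the arguments into blocks of size at least two that connect the $j$ terms. A partition with $B$ blocks contributes $n^{j/2-K+B}$ times the integral of the product of the kernels against the averaged cumulant measures of the blocks. Connectedness gives $K-B\ge j-1$, and always $K-B\ge1$.

This proves (6.3). The coefficients are integrals of products of kernels against $P^0$ or its two normalized parts, so they are smooth rank functionals. Since $K\le Mj$, counting partitions also gives

$$|\kappa_j|\le(Cj)^{Cj}n^{1-j/2}\quad(j\ge2).\tag{6.5}$$

The same argument applies to any smooth functional $H$ minus its value at $P^0$, and shows that the corresponding polynomial has bounded moments. Thus

$$H(\widetilde P_n)-H(P^0)=O_p(n^{-1/2}),\quad\text{and it is }O(n^{-2/5})\text{ w.o.p.}\tag{6.6}$$

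In particular $\kappa_2$ and $S_n(\widetilde P_n,\theta)$ are bounded away from zero w.o.p.

**Step 2: frequencies $|t|\le n^\epsilon$.** We use the method of cumulants (Saulis and Statulevičius (1991)). Let $N$ be an even integer with $N\sim n^{4\epsilon}$. Fix $\epsilon\le1/100$ so small that (6.5) gives $|\kappa_j|\le n^{-(j-2)/4}$ for $3\le j\le N$.

The entire function $\Omega(z)=\exp(\sum_{j\le N}\kappa_jz^j/j!)$ is bounded by $e^{CN}$ for $|z|\le N^{1/2}$. Its Taylor coefficients through order $N$ are $EV_n^j/j!$. Taylor's formula and Cauchy's inequalities therefore give

$$|Ee^{itV_n}-\Omega(it)|\le3e^{CN}(|t|/N^{1/2})^N=|t|\,O(n^{-\infty}).$$

The terms with $j\ge6$ in $\log\Omega(it)$ sum to $O\{n^{-2}(t^6+t^{10})\}$. Hence $\Omega(it)$ differs from (6.4) by at most $Cn^{-2}(|t|+t^{20})e^{-ct^2}$.

By Esseen's smoothing inequality, it remains to prove that

$$|Ee^{itY}|=O(n^{-\infty})\quad\text{uniformly for }n^\epsilon\le|t|\le n^2.\tag{6.7}$$

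For the bootstrap it suffices to prove this bound for the expectation of $|E^*e^{itY}|$. We can then integrate against $dt/|t|$ and use Markov's inequality. In Steps 3–5, probabilities therefore refer to the joint law of the data and the resample.

**Step 3: reduction to coin tosses.** As in the theory of U-statistics (Bickel, Götze and Van Zwet (1986)), we condition on all but a few variables.

Divide $(0,1]$ into bins of length $\delta$, to be chosen according to $t$. For each exact observation in $\widetilde P_n$, draw an independent companion from its sampling law conditioned on its bin. Given the unordered pairs, the identities of the real observations are independent fair coins.

Select $k\le2n^{1-\epsilon}$ pairs $x_i<x_i'$ by a rule that does not use these coins. Condition on everything except their signs $\xi_i=\pm1$. Then

$$\widetilde P_n=Q+\frac1{2n}\sum_{i=1}^k\xi_i(\delta_{x_i'}-\delta_{x_i}),$$

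where $Q$ is a fixed probability measure with the same cells and bin masses as $\widetilde P_n$. W.o.p., $|Q-P|_*=o(1)$. For any $K$, Taylor's formula at $Q$ gives

$$Y=y_0+\sum_i\xi_id_i+\Delta+O(n^{-K}),\qquad d_i=\frac{g(x_i')-g(x_i)}{2n^{1/2}}.$$

Here $y_0$ does not depend on the signs, and $\Delta$ is a polynomial of fixed degree in the signs whose coefficients have absolute sum $O(n^{1/2})$. By (4.4),

$$g(x)=S_n(Q)a_Q(x)+m_0(Q)S_{n,1}(Q;x),\qquad S_n(Q)\asymp1,\quad m_0(Q)=o(1).\tag{6.8}$$

We shall choose the pairs so that, w.o.p.,

$$\sum_i(1-|\cos td_i|)\ge cn^\epsilon,\qquad E_\xi|t\Delta|^q\le C_qn^{-q\epsilon}\quad\text{for every even }q.\tag{6.9}$$

This suffices. Expand $e^{it\Delta}$ through order $q-1$. Each resulting monomial involves a bounded number of signs. Integrating the other signs against $\exp(it\sum\xi_id_i)$ gives a factor $O(\exp(-cn^\epsilon))$, while the coefficients grow only polynomially in $n$. The remainder is $O(n^{-q\epsilon})$. Since $q$ and $K$ are arbitrary, (6.7) follows.

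We also need local estimates. Consider intervals $I=[x,x')\subset J$ with $|I|\ge n^{\epsilon-1}$. By Bernstein's inequality and a grid approximation, the following hold w.o.p., uniformly in $I$:

- the observations touching $I$ have $\widetilde P_n$-mass $O(|I|)$;
- the $\widetilde P_n$-integrals of $1_I$ (on points), $e_I/|A|$ and $e_I\bar a/|A|$ are within $o(|I|)$ of their $P$-integrals.

For the bootstrap, apply the inequality to the data and then to the resample. Equation (4.5) and Lemmas 6.1(b) and 6.3 now give

$$c|I|\le a_Q(x')-a_Q(x)\le C|I|,\qquad -C|I|\le\lambda_Q(x')-\lambda_Q(x)\le o(|I|).\tag{6.10}$$

**Step 4: frequencies $n^\epsilon\le|t|\le n^{3/2-2\epsilon}$.** Take

$$\delta=c_1\min(1,n^{1/2}/|t|),\qquad k=\lceil n^\epsilon\max(1,n/t^2)\rceil,$$

with $c_1$ small. Each third of a bin inside $J$ has exact-observation probability of order $\delta$; for the bootstrap this holds w.o.p. Hence w.o.p. at least $cn$ pairs lie in such bins and have $x_i'-x_i\ge\delta/3$. Select $k$ of them.

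By Lemma 6.2, $S_{n,1}$ varies by $O(\delta)$ within a bin. So (6.8) and (6.10) give $|td_i|\asymp\min(|t|n^{-1/2},1)$, and $|td_i|\le1$ if $c_1$ is small. This is the first part of (6.9).

The Taylor term of degree $j$ has coefficients $O(n^{1/2-j})$. In its even moments, only products in which every sign is repeated contribute, so its $L_q$ norm is $O(n^{1/2-j}k^{j/2})$. Summing over $j\ge2$ gives $\|t\Delta\|_q\le C|t|kn^{-3/2}\le Cn^{-\epsilon}$.

**Step 5: frequencies $n^{3/2-2\epsilon}\le|t|\le n^2$.** Take $\delta=1/n$. Call a bin inside $J$ *active* if exactly two observations of $\widetilde P_n$, counted with multiplicity, touch it: a cell $(l,r]$ with $l$ in the bin, and an exact observation whose pair satisfies $x<l<x'$. The coin of an active bin decides whether one failure time precedes or follows one examination.

Let $d$ be $c_1\min(1,n^{3/2}/|t|)$, rounded to a multiple of $1/n$, and let $d'=c_2d$. The constants are small and $d\ge cn^{-1/2}$. Partition $(\tau,1]$ into $O(1/d')$ sets $E_j$, each of which is a singleton or an open interval touched with $P$-probability at most $d'$. W.o.p., the observations touching any one of these intervals have $\widetilde P_n$-mass at most $Cd'$.

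Form $cn$ disjoint couples of bins in $J$, the two bins of a couple being at distance $d$. Call a couple *good* if both bins are active and their two cells have right endpoints in the same $E_j$.

We claim that w.o.p. there are at least $cn^{1/2}$ good couples. Replace the original sample by a Poisson process with intensity $nP$. For the bootstrap, also give its points independent Poisson multiplicities with mean one. Conditioning on at most four totals recovers the actual scheme, and the conditioning event has probability at least $cn^{-2}$. So it suffices to prove the claim in the Poisson scheme.

In that scheme the bins inside $J$ are independent, because no cell touches two of them. By (A3), a bin is active with $r\in E_j$ with probability at least $c\nu(E_j)$. To see this, put the endpoint in the middle third, put the exact observation and its companion in opposite outer thirds, and allow nothing else to touch the bin. For the bootstrap, use two original exact observations with multiplicities one and zero.

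A couple is thus good with probability at least $c\sum_j\nu(E_j)^2\ge cd'$, by the Cauchy–Schwarz inequality. Chernoff's bound proves the claim. Select the pairs in $\lceil n^{5\epsilon}\rceil$ good couples, so that $k=O(n^{5\epsilon})$.

Consider a selected bin with cell $A=(l,r]$. By (4.5),

$$a_Q(x')-a_Q(x)=\frac{z(A)}n,\qquad z(A)=\frac{a_Q(l)-\bar a_Q(A)}{\lambda_Q(l+)F_Q(A)}.$$

Expand $S_{n,1}(Q;x')-S_{n,1}(Q;x)$ about the measure $Q-n^{-1}(\delta_A+\frac12\delta_x+\frac12\delta_{x'})$, which does not touch the bin. By rank invariance, the constant term vanishes, and so does the linear term in $\delta_x+\delta_{x'}$. Therefore

$$2n^{3/2}d_i=S_n(Q)z(A)+m_0(Q)\{S_{n,2}(Q;x',A)-S_{n,2}(Q;x,A)\}+O(n^{-1}).\tag{6.11}$$

Now compare the two bins of a good couple. The expressions in braces differ by $O(d)$. This follows from Lemma 6.2, with a homeomorphism that carries the first configuration $(x,l,x',r)$ to the second. It can be supported on an interval of length $O(d)$ in $J$ together with, if the right endpoints differ, their set $E_j$.

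Changing $r$ within $E_j$ changes $z(A)$ by $O(d')$. Increasing $l$ by $(1+o(1))d$ has the following effects:

- $F_Q(A)$ decreases by $(1+o(1))d$, since $dF_Q=dQ_1/\lambda_Q$ and $k/n=o(d)$;
- $\lambda_Q(l+)$ changes by an amount between $-Cd$ and $o(d)$, by (6.10);
- $a_Q(l)$ increases by at most $Cd$, by (6.10);
- $\bar a_Q(A)$ decreases by at most $Cd$, since $a_Q>\bar a_Q(A)$ on the removed piece.

The numerator of $z(A)$ is at least $c$ by Lemma 6.3. Hence, for $c_2$ small, the two values of $z$ differ by an amount between $cd$ and $Cd$. By (6.11), the two phases $td_i$ differ by an amount of order $|t|n^{-3/2}d$. For $c_1$ small, this lies in $[cn^{-2\epsilon},1]$. At least one of the phases is then at distance at least $cn^{-2\epsilon}$ from every zero of the sine. Each couple thus contributes at least $cn^{-4\epsilon}$ to the sum in (6.9), as required.

It remains to bound $\Delta$. The diagonal quadratic terms do not depend on the signs, and we include them in $y_0$. In an off-diagonal quadratic term, the difference of kernels is $O(1/n)$ by Lemma 6.2 applied to one bin. The terms of degree at least three are $O(n^{1/2}k^3/n^3)$. Hence $|t\Delta|\le Cn^2k^3n^{-5/2}\le Cn^{-\epsilon}$. This completes the proof of (6.9). □

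The law of $Y^2$ depends only on the real part of the characteristic function. Taking real parts in (6.4), as in the parity argument of Barndorff-Nielsen and Hall (1988), gives

$$\Pr(Y^2\le x)=G\Big(\frac x{c_{20}+(c_{11}^2+c_{21})/n}\Big)+O\Big(\frac{|c_{30}|+|c_{40}|}n+\frac1{n^2}\Big)\tag{6.12}$$

uniformly in $x$. When $c_{20}=1$, the term of order $n^{-1}$ in that real part is $e^{-t^2/2}/n$ times

$$c_{40}t^4/24-(c_{11}t-c_{30}t^3/6)^2/2-c_{21}t^2/2.\tag{6.13}$$

### 6.4. Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, apply Proposition 6.4 with $S_n=1/\sigma$, $S_n=S_0(Q,F_Q(\tau))$ and $S_n=S_0$. In each case the linear kernel is $\psi$. In model (i) it has mean zero in each of the two samples, so $c_{20}=1$ under every design. Expanding (6.4) in powers of $n^{-1/2}$ proves the theorem.

For Theorem 3.2, we show that the coefficients of $R=m_0S_0$ satisfy

$$c_{20}=1,\qquad c_{30}=c_{40}=0,\qquad c_{11}^2+c_{21}=b.\tag{6.14}$$

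We use two classical facts about i.i.d. samples of size $N$. Both are algebraic statements about Taylor polynomials, and neither needs a nonlattice condition.

(F1) In a regular finite-dimensional parametric model, the Taylor polynomial of the signed likelihood root for a scalar parameter has variance $1+O(N^{-1})$, third cumulant $O(N^{-3/2})$ and fourth cumulant $O(N^{-2})$. Nuisance parameters are allowed. See Lawley (1956) and McCullagh (1987), Chapter 7.

(F2) Let $s$ be a bounded random $d$-vector with mean zero and identity covariance. The Taylor polynomial of $2\max_\gamma\sum_{i\le N}\log\{1+\gamma's(X_i)\}$ has mean

$$d+N^{-1}\Big\{\tfrac12E|s|^4-\tfrac13\sum_{i,j,k}(Es_is_js_k)^2\Big\}+O(N^{-2}).$$

This statistic is the empirical likelihood ratio for a mean; see DiCiccio, Hall and Romano (1991).

*Sampling from $P_n$.* Fix a realization $Q=P_n$ with $|Q-P|_*$ small. For distributions $H$ on its exact observations, put

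$$Q_H\{x\}=\lambda_Q(x)H\{x\},\qquad Q_H\{A\}=H(A)Q\{A\}/F_Q(A).$$

By (4.2), these are probability measures and $Q_{F_Q}=Q$. This representation of an empirical law as a coarsening-at-random law is from Gill, Van der Laan and Robins (1997). The family is regular at $F_Q$, its likelihood is proportional to ours, and $R$ is its signed root near $Q$. So (F1) gives the first three identities in (6.14) for i.i.d. sampling from $Q$.

Both the family and its null subfamily are linear. Their densities with respect to $Q$ have the form $1+\gamma's$, with $s=(\psi_Q,s_1,s_2,\ldots)$ and $s=(s_1,s_2,\ldots)$ respectively. The likelihood ratio is therefore the difference of two statistics of the type in (F2). Writing $\psi$ for $\psi_Q$ in the next display, we get

$$c_{11}^2+c_{21}=\tfrac12Q\psi^4-\tfrac13(Q\psi^3)^2+\sum_j\Big\{Q\psi^2s_j^2-(Q\psi^2s_j)^2-\sum_k(Q\psi s_js_k)^2\Big\}.$$

The functions $1,\psi,s_1,s_2,\ldots$ form an orthonormal basis of $\mathcal T$, and $Q\psi s_j=0$. Hence the right side is $b(Q)$. In particular, $b(P_n)$ is w.o.p. the value of a smooth rank functional.

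*I.i.d. sampling from $P$.* Fix $P$ and let $n\to\infty$ in these identities. The coefficients converge by (6.6), so we need only show that $b(P_n)\to b(P)$ in probability. The moments of $\psi$ converge by Lemma 6.1(b).

For $\Gamma$, define $\mathsf Cf$ to be zero on points and the conditional covariance of $a$ and $f$ on each cell. This operator has the bounded kernel $1_A(x)\{a(x)-\bar a(A)\}/F(A)$, so its Hilbert–Schmidt norm is bounded. Also $\sigma\psi\,\mathsf Af=\mathsf A(af)-\mathsf Cf$ and $\mathsf C1=0$. At both $P$ and $P_n$, therefore,

$$\Gamma=\sigma^{-2}\operatorname{tr}\big[(1-\mathsf A\mathcal I^{-1}\mathsf A^*)\,\mathsf C\,(\mathcal I^{-1}-\sigma^{-2}a\otimes a)\,\mathsf C^*\big]<\infty.$$

Replace each $\mathcal I^{-1}$ by $\sum_{j<N}(1-\mathcal I)^j$. The error is at most $C(1-\eta/2)^N$, uniformly in large $n$. What remains is a finite sum of multiple integrals against $P_n$, whose integrands are bounded and converge uniformly by Lemma 6.1(b). These integrals converge by the law of large numbers for V-statistics. Letting $N\to\infty$ proves (6.14) at $P$.

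*Fixed sample sizes.* Take an i.i.d. sample from the law $P$ of model (i), with any fixed exact fraction $\alpha\in(0,1)$. Given $n_1$, it is a sample from model (i), and $|n_1/n-\alpha|\le n^{-1/3}$ w.o.p. Proposition 6.4 holds along every such sequence $n_1$, hence uniformly over them. Its coefficients are continuous in $n_1/n$, and $c_{20}=1$.

Averaging over $n_1$ shows that the first correction terms agree under the two designs. This applies to $p_1$ for the studentized NPMLE and for $R_n$, and to (6.13) for $W_n$. Thus (6.13) equals $-bt^2/2$ under fixed sample sizes too, which gives (6.14).

Part (i) of Theorem 3.2 now follows from (6.12). For part (ii), let $B$ be any smooth rank functional with $B(P)=b$, and apply Proposition 6.4 with $S_n=S_0\{1-B/(2n)\}$. The coefficients change by $O(n^{-1})$. Since $R$ vanishes at $P$, we have $c_{20}=\{1-b/(2n)\}^2$. Then (6.12) gives

$$\Pr\{W_n\le x(1+B(P_n)/n)\}=G(x)+O(n^{-2})\tag{6.15}$$

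uniformly in $x$.

This covers $b(P_n)$. It also covers the estimator of Section 5. Indeed, $\widehat\gamma_k$ is the value at $P_n$ of the smooth rank functional $\int_0^\tau y_Q^{-k-1}dQ_1$, where $y_Q$ is the $Q$-mass at risk. On $\mathcal D_L$ this functional is within $CL|Q-P|_*$ of $\gamma_k$, so the denominators in (5.1) stay away from zero. □

### 6.5. Proof of Theorem 3.3

For the pooled bootstrap of either statistic in part (i), $c_{20}=P_n\psi_{P_n}^2=1$. For the two-sample bootstrap, the variance between the two samples must be subtracted. This gives

$$c_{20}=1-\zeta(P_n)^2,\qquad \zeta(Q)=(\alpha_1\alpha_2)^{-1/2}\int\psi_Q\,dQ_1.$$

The functional $\zeta$ is a smooth rank functional with $\zeta(P)=0$. Hence $\kappa_2=1+O_p(n^{-1})$ for both bootstraps. By (6.6) and the equality of $p_1$ under the two designs, the bootstrap polynomial $p_1$ differs from the true one by $O_p(n^{-1/2})$. This proves (i).

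For (ii), equation (6.14) at $P_n$ and equation (6.12) give

$$x_p^*=x_p\{1+b(P_n)/n\}+O(n^{-2})\quad\text{w.o.p.}$$

So the bootstrap makes the Bartlett correction automatically, as it does in the parametric setting of Beran (1988). The result follows from (6.15).

For (iii), equations (6.6), (6.12) and (6.14) give

$$x_p^*=x_p\{1-\zeta(P_n)^2+b/n\}+O(n^{-7/5})\quad\text{w.o.p.}$$

Let $Y$ be the statistic of Proposition 6.4 with $S_n=S_0\{1+\zeta^2/2-b/(2n)\}$. W.o.p., the event $\{W_n\le x_p^*\}$ lies between the two events $\{Y^2\le x_p\pm Cn^{-7/5}\}$.

Differentiate $\int\psi_Q\,dF_Q=0$ and use (4.4). The influence function of $\zeta$ at $P$ is found to be

$$\dot\zeta=(\alpha_1\alpha_2)^{-1/2}\{\psi1_{\rm exact}-\alpha_1\sigma^{-1}\mathsf A\mathcal I^{-1}a\}.$$

Since $\mathsf A^*(\psi1_{\rm exact})=\alpha_1a/\sigma$, the expression in braces is the residual of $\psi1_{\rm exact}$ after projection on $\mathcal T$. Hence $P\dot\zeta^2=\omega^2$ and $P\psi\dot\zeta=0$. Also, $\dot\zeta$ has mean zero in each sample.

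The added term $R\zeta^2/2$ starts with the cubic term $\frac12\{(P_n-P)\psi\}\{(P_n-P)\dot\zeta\}^2$. By the partition formula of Step 1, it leaves $c_{11}$, $c_{20}$ and $c_{30}$ unchanged. Up to $O(n^{-1})$, it adds $\omega^2+2(P\psi\dot\zeta)^2=\omega^2$ to $c_{21}$ and $12(P\psi\dot\zeta)^2=0$ to $c_{40}$. By (6.12),

$$\Pr(Y^2\le x)=G\{x/(1+\omega^2/n)\}+O(n^{-2}),$$

which gives the stated expansion.

Finally, an element of $\mathcal T$ is determined by its values on points. So $\omega=0$ would force $\psi$ to vanish on almost every cell, contrary to Lemma 6.3 and (A3). Since $\omega$ is continuous in $\alpha_1$, it is bounded away from zero. □
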